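# The Computational Threshold for Mallows Inference from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Mallows model from pairwise comparisons requires two inference tasks: sampling a user's ranking given her comparisons, and evaluating the likelihood of those comparisons. Lu and Boutilier showed that exact inference is #P-hard, but it has remained open when approximate inference is possible in polynomial time. We determine the threshold. Consider $n$ items, a decay parameter $\theta$, and comparisons whose connected components have at most $m\ge 4$ items. Our contributions are: (1) a polynomial-time sampler and an FPRAS for the likelihood when $\theta\le 1/(5n\sqrt m)$, (2) NP-hardness of both tasks when $\theta\ge n^{\delta}/(n\sqrt m)$, for every fixed $\delta>0$, and (3) a polynomial-time sampler for $\theta=O(1/n)$ and any pattern of comparisons, when their outcomes come from the model itself. In particular, the worst-case threshold for unrestricted comparisons is $\theta=n^{-3/2+o(1)}$, and both tasks are hard at every fixed $\theta>0$.

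## 1 Introduction

Preference data rarely consist of complete rankings. Clicks, purchases and survey answers reveal that a user prefers some items to some others, and leave most pairs undecided. A probabilistic ranking model can be fitted to such data only if we can reason about the unobserved part of each ranking.

The Mallows model (Mallows, 1957) is a standard choice. It gives each ranking a probability that decays at rate $\theta$ with the ranking's Kendall distance from a center. Likelihood-based methods rely on the *Mallows posterior*, the model conditioned on one user's comparisons. Monte Carlo EM and Bayesian data augmentation draw samples from it, and model comparison needs its normalizing constant.

Lu and Boutilier (2011, 2014) introduced this problem for arbitrary comparisons and proved that exact computation is #P-hard. This does not decide whether approximate inference is possible. At $\theta=0$, for example, the likelihood counts the linear extensions of a partial order, which is #P-hard and yet can be approximated efficiently. To our knowledge, none of the samplers proposed for general comparisons is known to reach small total variation error in polynomial time.

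In this paper we determine for which $\theta$ such a guarantee is possible. If the comparisons link together groups of at most $m$ items, the threshold is $1/(n\sqrt m)$, up to a factor $n^{o(1)}$. The scale has a simple explanation. A ranked list of $m$ items can slide through a fraction $m^{-1/2}$ of the full ranking at constant cost in entropy, and doing so reverses about $n\sqrt m$ pairs. We show that the groups interact weakly when $\theta n\sqrt m$ is small. When it is polynomially large, their relative offsets can encode rank aggregation.

### 1.1 Related Work

**Mallows inference.** Without conditioning, the model can be sampled stage by stage (Fligner and Verducci, 1986) or by repeated insertion (Doignon et al., 2004). Conditioning on an ordered partition of the items is also tractable (Lebanon and Mao, 2008).

The closest work to ours is that of Lu and Boutilier (2011, 2014). They proposed an insertion-based sampler, AMP, which is exact in special cases, together with a Metropolis correction. Later work refined AMP (Stoyanovich et al., 2016), used it for importance sampling (Ping et al., 2020), and developed Bayesian MCMC methods (Vitelli et al., 2018). Kenig et al. (2018) gave an exact algorithm whose running time is exponential in a width parameter.

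**Linear extensions and rank aggregation.** Counting linear extensions is #P-complete (Brightwell and Winkler, 1991). They can nevertheless be sampled and approximately counted in polynomial time (Dyer et al., 1991; Karzanov and Khachiyan, 1991; Huber, 2006). Our analysis uses the order polytope (Stanley, 1986) and, in the spirit of Shepp (1982), the FKG inequality.

At the other extreme, finding the linear extension nearest to a given ranking is NP-hard (Brandenburg et al., 2013). This implies hardness of sampling once $\theta$ is of order $n\log n$. Our reduction encodes four votes in four layers, and similar encodings appear in hardness proofs for crossing minimization (Muñoz et al., 2001; Biedl et al., 2009). The new difficulty is to make such an encoding visible when $\theta$ is as small as $n^{-3/2+\delta}$.

### 1.2 Summary of Contributions

1. *Sampling below the threshold:* the Component-wise Gibbs Sampler (CoGS) runs in polynomial time and yields an FPRAS when $\theta n\sqrt m\le 1/5$. For unrestricted comparisons, both tasks take time $e^{O(\theta^2n^3)}\mathrm{poly}(n,1/\varepsilon)$.

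2. *Hardness above the threshold:* both tasks are NP-hard when $\theta n\sqrt m\ge n^\delta$, even if the comparisons form disjoint ranked lists. Under the randomized Exponential Time Hypothesis (ETH), the gap between the two regimes is only polylogarithmic. We also determine the best achievable error in the log-likelihood, up to an arbitrarily small loss in the exponent.

3. *Model-generated comparisons:* the Logistic Rejection sampler (LogRej) runs in polynomial time for $\theta=O(1/n)$ when the user follows the model, even if the compared pairs are chosen adaptively.

Thus, if $\mathsf{NP}\ne\mathsf{RP}$ and $\theta=n^{-\alpha}$, worst-case inference from unrestricted comparisons is tractable if and only if $\alpha\ge 3/2$.

## 2 Preliminaries and Definitions

For a ranking $\pi$ of $[n]$, let $\pi(i)$ be the position of item $i$. We write $i\succ_\pi j$ if $\pi(i)<\pi(j)$. The Kendall distance $d(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. The Mallows model with center $\sigma$ and decay $\theta\ge0$ gives $\pi$ probability proportional to $e^{-\theta d(\pi,\sigma)}$. Outside Section 4 we relabel the items so that $\sigma$ is the identity, and write $\mathrm{inv}(\pi)=d(\pi,\sigma)$.

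**Definition 2.1 (Evidence and posterior).** *Evidence* is a partial order $P$ on $[n]$, generated by a consistent set of comparisons. Let $\mathcal L(P)$ be its set of linear extensions. The *posterior* $\mu_P$ on $\mathcal L(P)$ and the *likelihood* of $P$ are given by
$$
Z_\theta(P)=\sum_{\pi\in\mathcal L(P)}e^{-\theta d(\pi,\sigma)},\qquad \mu_P(\pi)=\frac{e^{-\theta d(\pi,\sigma)}}{Z_\theta(P)},\qquad \mathrm{lik}(P)=\frac{Z_\theta(P)}{Z_\theta(\emptyset)}.
$$

The *components* of $P$ are the connected components of its comparison graph. Throughout, $m\le n$ is an upper bound on their sizes, and
$$
\Lambda=\theta n\sqrt m,\qquad \mathcal I=\min\{\theta^2n^3,\ \theta n^2\}.
$$
An *$\varepsilon$-sampler* outputs a ranking whose law is within total variation distance $\varepsilon$ of $\mu_P$. An FPRAS returns a $(1\pm\varepsilon)$-approximation with probability at least $3/4$ in time $\mathrm{poly}(n,1/\varepsilon)$. We describe algorithms using real numbers; polynomially many bits of precision suffice.

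**The order polytope.** Let $\nu_P$ be the uniform distribution on
$$
\mathcal O(P)=\{x\in[0,1]^n: x_i\le x_j\text{ whenever } i\succ_P j\}.
$$
Let $\pi_x$ rank the items by increasing coordinate. The polytope is a union of congruent simplices, one for each linear extension. Hence, under $\nu_P$, the ranking $\pi_x$ is uniform on $\mathcal L(P)$. It is independent of the sorted coordinates, which are distributed as uniform order statistics. The analogous statement holds for a standard Gaussian vector conditioned on the same inequalities.

**Known results.** We use the following facts.

- **(F1)** A uniform linear extension can be drawn in expected polynomial time (Huber, 2006), and $|\mathcal L(P)|$ has an FPRAS (Dyer et al., 1991).
- **(F2)** We have $Z_\theta(\emptyset)=\prod_{j=1}^n\sum_{r=0}^{j-1}e^{-\theta r}$. A Mallows ranking can be generated from the top by repeatedly choosing the $(r+1)$-th remaining item of $\sigma$ with probability proportional to $e^{-\theta r}$. The relative order of the first $n'$ items of $\sigma$ is Mallows with the same $\theta$ (Fligner and Verducci, 1986; Doignon et al., 2004).
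- **(F3)** For all rankings, $d(\pi,\pi')\le\sum_i|\pi(i)-\pi'(i)|$ (Diaconis and Graham, 1977).
- **(F4)** If a density satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then any two bounded increasing functions have nonnegative covariance (the FKG inequality; Karlin and Rinott, 1980).
- **(F5)** If $z$ is a standard Gaussian vector conditioned on a convex set and $F$ is $L$-Lipschitz, then $\mathbb Ee^{\lambda(F(z)-\mathbb EF(z))}\le e^{\lambda^2L^2/2}$ for all real $\lambda$ (see Bobkov and Ledoux, 2000).
- **(F6)** Given four rankings $v_1,\dots,v_4$ of $K$ candidates, it is NP-hard to compute $\mathrm{OPT}=\min_\rho\mathrm{sc}(\rho)$, where $\mathrm{sc}(\rho)=\sum_\ell d(\rho,v_\ell)$ (Dwork et al., 2001; Biedl et al., 2009).
- **(F7)** Consider a polytope that contains a given ball of radius $r$ and has diameter at most $R$. A log-concave density on it with an $L$-Lipschitz logarithm, computable up to normalization, can be sampled to total variation error $\varepsilon$ in time polynomial in the input size, $R/r$, $LR$ and $1/\varepsilon$ (Applegate and Kannan, 1991; Lovász and Vempala, 2007).

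## 3 Sampling from the Mallows Posterior

We begin with the algorithmic side of the threshold.

**Theorem 3.1 (Inference below the threshold).** *The following hold for every center and all evidence $P$.*

*(a) If $\Lambda\le 1/5$, there is an $\varepsilon$-sampler with running time $\mathrm{poly}(n,1/\varepsilon)$, and $\mathrm{lik}(P)$ has an FPRAS.*

*(b) For every $\theta$, both $\varepsilon$-sampling and $(1\pm\varepsilon)$-approximation of $\mathrm{lik}(P)$ can be done in time $e^{O(\theta^2n^3)}\mathrm{poly}(n,1/\varepsilon)$.*

*(c) For every $\theta$, one can estimate $\log\mathrm{lik}(P)$ in polynomial time within additive error $O(1+\mathcal I)$, with probability at least $3/4$.*

We work with the distribution $\tilde\mu_P$ on $\mathcal O(P)$ whose density is proportional to $e^{-\theta\,\mathrm{inv}(\pi_x)}$. If $x\sim\tilde\mu_P$, then $\pi_x\sim\mu_P$. At $\theta=0$ the components are independent, and component $C$ follows the uniform law $\nu_C$ on its own order polytope.

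### 3.1 Fluctuations of a Component

A component takes part in up to $nm$ inversions. The next two lemmas show that this number fluctuates by only $O(n\sqrt m)$, whatever its partial order. The first concerns inversions with one outside item, and the second concerns inversions inside the component.

**Lemma 3.2.** *Let $P$ be any partial order on $s$ items and let $x\sim\nu_P$. Fix $y\in[0,1]$ and signs $\epsilon_i\in\{-1,1\}$, and put $h=\sum_i\epsilon_i\mathbf 1(x_i>y)$. Then $\mathbb Ee^{\lambda(h-\mathbb Eh)}\le e^{\lambda^2s/2}$ for all real $\lambda$. In particular, $\mathrm{Var}(h)\le s$.*

**Lemma 3.3.** *Let $\pi$ be a uniform linear extension of any partial order on $s$ items. For all real $\lambda$,*
$$
\mathbb Ee^{\lambda(\mathrm{inv}(\pi)-\mathbb E\,\mathrm{inv}(\pi))}\le\exp\left(2|\lambda|s^{3/2}+\lambda^2s^3/2\right).
$$

Together they control the conditional law of a component. For a component $C$ and a point $x$, let $f_{C,x}$ be the density, relative to $\nu_C$, of the $\tilde\mu_P$-law of the coordinates in $C$ given $(x_j)_{j\notin C}$.

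**Lemma 3.4.** *Let $A=e^{2\Lambda+4\Lambda^2}$. For all $x,x'$, we have $\|f_{C,x}\|_{L^2(\nu_C)}\le A$ and*
$$
d_{\mathrm{TV}}(f_{C,x}\nu_C,\ f_{C,x'}\nu_C)\le 2A\theta\sqrt m\,\bigl|\{j\notin C:x_j\ne x'_j\}\bigr|.
$$

### 3.2 Sampling Algorithm: CoGS

CoGS repeatedly resamples one component given the others. The second bound in Lemma 3.4 gives a contraction condition in the style of Dobrushin (1970). The first bound lets us carry out each update by importance resampling (Rubin, 1988).

**Algorithm 1: CoGS**

**Input:** evidence $P$, decay $\theta$, accuracy $\varepsilon$.

1. Set $T=\lceil4n\log(2n/\varepsilon)\rceil$ and $J=\lceil(4T/\varepsilon)^2\rceil$. Draw $x\sim\nu_P$.
2. Repeat $T$ times:
   - Choose a component $C$ uniformly at random.
   - Form $x^{(1)},\dots,x^{(J)}$ from $x$ by replacing its coordinates in $C$ with independent draws from $\nu_C$.
   - Set $x=x^{(j)}$ with probability proportional to $\exp(-\theta\,\mathrm{inv}(\pi_{x^{(j)}}))$.
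3. **Return** $\pi_x$.

To draw from $\nu_C$, we assign sorted uniform numbers along a uniform linear extension, using (F1). The proofs for this section are in Appendix A.1.

## 4 Hardness Above the Threshold

We now show that the range of Theorem 3.1(a) and the error in Theorem 3.1(c) are essentially optimal. A *chain* is a totally ordered set of items.

**Theorem 4.1 (Hardness of inference).** *Fix $\delta\in(0,1)$. Let $m(n)\in\{4,\dots,n\}$ and $\theta(n)>0$ be computable in time polynomial in $n$ and the number of bits of precision. Suppose $\Lambda\ge n^\delta$ for all large $n$. Consider instances with $n$ items, decay $\theta(n)$, and evidence consisting of disjoint chains of at most $m(n)$ items. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm can*

*(a) sample within total variation distance $0.99$ of $\mu_P$, or*

*(b) estimate $\log\mathrm{lik}(P)$ within additive error $\mathcal I^{1-\delta}$ with probability at least $3/4$.*

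*Under the randomized ETH, there is an absolute constant $C$ such that $\Lambda\ge(\log n)^C$ already rules out (a) and an FPRAS.*

For example, at every fixed $\theta>0$, inference is hard even for disjoint rankings of four items each.

### 4.1 Encoding Four Votes

Take an instance $v_1,\dots,v_4$ of (F6) and positive integers $g,R,t$.

**The evidence.** A *unit* $a$ consists of four items $a_4\succ a_3\succ a_2\succ a_1$. We say that $a_\ell$ lies in *layer* $\ell$. Each candidate owns $g$ chains, and each chain is a concatenation of $Rt$ units. A chain is divided into $R$ consecutive *periods* of $t$ units. The *cell* $(u,r)$ is the set of $gt$ units that belong to candidate $u$ and lie in period $r$. In total there are $U=KgRt$ units and $n'=4U$ items.

**The center.** Fix an order within each cell, and define four rankings of the units.

- For $\ell=1,2$, the ranking $\tau_\ell$ sorts by increasing period, then by candidate according to $v_\ell$, and then by the order within the cell.
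- For $\ell=3,4$, it sorts by decreasing period, then by candidate according to $v_\ell$, and then by the reversed order within the cell.

The center $\sigma$ lists layers $1,2,3,4$ in turn, with layer $\ell$ ordered by $\tau_\ell$.

**Decoding.** For $\pi\in\mathcal L(P)$, let $\pi^\circ$ rank the units by their layer-1 items. Choose a period $r$ uniformly, and then one unit uniformly from each cell $(u,r)$. Ordering these units by $\pi^\circ$ gives a random ranking $\rho_\pi$ of the candidates. Put $S(\pi)=\mathbb E[\mathrm{sc}(\rho_\pi)]$, and note that $S(\pi)\ge\mathrm{OPT}$.

Two units *overlap* if neither lies entirely before the other. Let $\mathrm{ov}(\pi)$ count the overlapping pairs, and let $W=R(gt)^2$.

**Lemma 4.2.** *Let $D=6U+8\binom U2-2W\binom K2$. Every $\pi\in\mathcal L(P)$ satisfies*
$$
D+W\,S(\pi)\ \le\ d(\pi,\sigma)\ \le\ D+W\,S(\pi)+10\,\mathrm{ov}(\pi).
$$

### 4.2 The Entropy of an Optimal Solution

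Lemma 4.2 shows that the most probable rankings encode an optimal solution. For small $\theta$ we must also show that there are enough nearly optimal rankings to carry the posterior.

This is the purpose of the periods. Shifting the chains against one another by a few periods orders the candidates correctly in almost all periods at once. A shift by a fraction $\gamma$ of the chain length costs entropy quadratic in $\gamma$. If the period length is proportional to $\gamma$, the gain $\theta W$ is linear in $\gamma$, so a small enough shift pays for itself. The shift must also exceed the random fluctuations of a chain, which are of order $m^{-1/2}$. Both requirements can be met when $\Lambda$ is large.

**Lemma 4.3.** *Let $K$ exceed a suitable absolute constant, let $4\le m\le n$, and suppose $K^{21}\le\min\{n,\Lambda\}$. In polynomial time one can choose $g,R,t$ such that $4Rt\le m$, $n'\le n$, $\theta W\ge\mathcal I/K^{20}\ge K$, and the instance on $n'$ items satisfies*
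$$
e^{-\theta(D+W\cdot\mathrm{OPT}+W/4)}\ \le\ \frac{Z_\theta(P)}{|\mathcal L(P)|}\ \le\ e^{-\theta(D+W\cdot\mathrm{OPT})}.\tag{1}
$$

By (1), the likelihood determines $\mathrm{OPT}$, and a posterior sample decodes to an optimal ranking with constant probability. Appendix A.2 gives the details.

## 5 Sampling from Model-Generated Comparisons

The evidence in Section 4 is adversarial. We now suppose that the user's ranking $\pi$ is drawn from the model. A *design* asks her a sequence of comparisons and stops whenever it chooses. It may use her previous answers and randomness independent of $\pi$. Her answers form the evidence $P$.

**Theorem 5.1 (Model-generated evidence).** *For every fixed $\beta>0$ there is an algorithm with running time $\mathrm{poly}(n,1/\varepsilon)$ such that, for every $0<\theta\le\beta/n$ and every design, its output law $\hat\mu_P$ satisfies $\mathbb E_P\,d_{\mathrm{TV}}(\hat\mu_P,\mu_P)\le\varepsilon$. The algorithm need not know the design.*

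This range exceeds the worst-case threshold by a factor $\sqrt n$. The idea is to compare the Mallows model with a model of independent log-concave utilities, which remains log-concave after conditioning on any evidence.

**Two removal processes.** Remove the items one at a time in continuous time, and let $x_i$ be the removal time of item $i$. Suppose that item $i$, while present, is removed at a rate $\lambda_i(s)$ that may depend on the past. Then $x$ has density
$$
p_\lambda(x)=\prod_i\lambda_i(x_i)\exp\left(-\int_0^{x_i}\lambda_i(s)\,ds\right).
$$
Let $r_i(s)=|\{j<i:x_j\ge s\}|$ and $\kappa=\theta/(1-e^{-\theta})$. We use the two families of rates
$$
\lambda_i(s)=e^{-\theta r_i(s)},\qquad h_i(s)=\frac1{1+(e^{\theta(i-1)}-1)e^{-\kappa s}}.
$$
By (F2), $\pi_x$ is Mallows under $p_\lambda$. The logistic rates $h_i$ are the deterministic counterpart of $\lambda_i$; they correspond to the limit shape found by Starr (2009). Each $h_i$ is nondecreasing and log-concave, so $p_h$ is log-concave.

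**Lemma 5.2.** *Let $\theta\le\beta/n$ and $\eta\in(0,1/2)$. There are $X=O(n+\log(1/\eta))$ and $B=(n/\eta)^{O_\beta(1)}$ such that the set $\mathcal G=\{x\in[0,X]^n:p_\lambda(x)\le Bp_h(x)\}$ has $p_\lambda$-probability at least $1-3\eta$.*

**Algorithm 2: LogRej**

**Input:** evidence $P$, decay $\theta$, accuracy $\varepsilon$.

1. Set $\eta=\varepsilon/6$, and take $X,B,\mathcal G$ from Lemma 5.2.
2. Repeat $\lceil(B/\eta)\log(1/\eta)\rceil$ times:
   - Draw $x$ from $p_h$ restricted to the polytope $X\cdot\mathcal O(P)$.
   - If $x\in\mathcal G$, **return** $\pi_x$ with probability $p_\lambda(x)/(Bp_h(x))$.
3. **Return** any linear extension of $P$.

The analysis is in Appendix A.3.

## 6 Conclusion

Approximate Mallows inference from pairwise comparisons has a computational threshold at $\theta=1/(n\sqrt m)$, up to subpolynomial factors. Above it, unless $\mathsf{NP}=\mathsf{RP}$, no efficient sampler is accurate on all evidence. Guarantees for methods such as AMP must therefore use further assumptions about the data. Theorem 5.1 gives one guarantee of this kind, and a natural open direction is to extend it to every $\theta$. Our hardness result also leaves open components of two or three items.

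## A Deferred Proofs and Details

### A.1 Details from Section 3

A bar over a random variable denotes subtraction of its mean.

**Proof of Lemma 3.2.** For a set $S$ of items, let $N_S=\sum_{i\in S}\mathbf 1(x_i>y)$. The polytope $\mathcal O(P)$ is closed under coordinatewise minima and maxima, so (F4) applies. The functions $e^{\lambda\bar N_S}$ and $e^{\lambda\bar N_{S^c}}$ are monotone in the same direction, and the second has mean at least $1$ by Jensen's inequality. Therefore
$$
\mathbb Ee^{\lambda\bar N_S}\le\mathbb Ee^{\lambda\bar N_S}\,\mathbb Ee^{\lambda\bar N_{S^c}}\le\mathbb Ee^{\lambda(\bar N_S+\bar N_{S^c})}\le e^{\lambda^2s/8}.
$$
The last step is Hoeffding's lemma. It applies because $N_S+N_{S^c}$ depends only on the sorted coordinates, and so is $\mathrm{Binomial}(s,1-y)$.

Now take $S=\{i:\epsilon_i=1\}$, so that $h=N_S-N_{S^c}$. By Cauchy–Schwarz,
$$
\mathbb Ee^{\lambda\bar h}\le\left(\mathbb Ee^{2\lambda\bar N_S}\,\mathbb Ee^{-2\lambda\bar N_{S^c}}\right)^{1/2}\le e^{\lambda^2s/2}.
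$$
Expanding at $\lambda=0$ gives the variance bound. ∎

**Proof of Lemma 3.3.** Let $z\in\mathbb R^s$ be a standard Gaussian vector conditioned on the order constraints, so that $\pi_z$ is a uniform linear extension. Let $\Phi$ be the Gaussian distribution function. Define
$$
F(z)=\min_{\rho}\Bigl[\mathrm{inv}(\rho)+\sum_i|\rho(i)-(s+1)\Phi(z_i)|\Bigr],\qquad \Delta(z)=\sum_i|\pi_z(i)-(s+1)\Phi(z_i)|,
$$
where $\rho$ ranges over all rankings. Since $\Phi'\le1/2$, the function $F$ is Lipschitz with constant $(s+1)\sqrt s/2\le s^{3/2}$.

Taking $\rho=\pi_z$ shows that $F\le\mathrm{inv}(\pi_z)+\Delta$. Conversely, (F3) and the triangle inequality give, for every $\rho$,
$$
\mathrm{inv}(\pi_z)\le\mathrm{inv}(\rho)+\sum_i|\rho(i)-(s+1)\Phi(z_i)|+\Delta(z).
$$
Hence $|F-\mathrm{inv}(\pi_z)|\le\Delta$.

The variable $\Delta$ depends only on the sorted coordinates, so it is independent of $\pi_z$. The $r$-th of $s$ uniform order statistics has mean $r/(s+1)$ and variance at most $1/(4(s+2))$. Thus
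$$
\mathbb E\Delta\le \frac{s(s+1)}{2\sqrt{s+2}}\le s^{3/2}.
$$
It follows that $\mathrm{inv}(\pi_z)-\mathbb E\,\mathrm{inv}(\pi_z)$ differs from $\mathbb E[\bar F\mid\pi_z]$ by at most $2s^{3/2}$. Conditional Jensen and (F5) now bound its moment generating function by
$$
e^{2|\lambda|s^{3/2}}\,\mathbb Ee^{\lambda\bar F}\le e^{2|\lambda|s^{3/2}+\lambda^2s^3/2}.\qquad∎
$$

**Proof of Lemma 3.4.** All expectations are under $\nu_C$, with the outside coordinates fixed. Up to a constant, the number of inversions is $\mathrm{inv}_C+\sum_{j\notin C}h_j$. Here $\mathrm{inv}_C$ counts inversions within $C$. The function $h_j$ is as in Lemma 3.2, with $y=x_j$, sign $+1$ for $i<j$, and sign $-1$ for $i>j$.

Put $G_1=\theta\,\overline{\mathrm{inv}_C}$, $G_2=\theta\sum_j\bar h_j$ and $G=G_1+G_2$. Then $f_{C,x}=e^{-G}/\mathbb Ee^{-G}$. Since $\theta m^{3/2}\le\Lambda$, Lemma 3.3 gives
$$
\mathbb Ee^{\lambda G_1}\le e^{2|\lambda|\Lambda+\lambda^2\Lambda^2/2}.
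$$
Hölder's inequality over the at most $n$ terms of $G_2$, together with Lemma 3.2, gives $\mathbb Ee^{\lambda G_2}\le e^{\lambda^2\Lambda^2/2}$. By Cauchy–Schwarz,
$$
\mathbb Ee^{-2G}\le\left(\mathbb Ee^{-4G_1}\,\mathbb Ee^{-4G_2}\right)^{1/2}\le e^{4\Lambda+8\Lambda^2}=A^2.
$$

Let $G'$ be the corresponding function for $x'$, and let $\Gamma=G'-G$. For $u\in[0,1]$, let $f_u$ be the density proportional to $e^{-G-u\Gamma}$. Its normalizer is at least $1$ by Jensen's inequality, and $\mathbb Ee^{-2(G+u\Gamma)}\le A^2$ by convexity. Hence $\|f_u\|_2\le A$, which proves the first claim.

Next, $\partial_uf_u=-f_u(\Gamma-\mathbb E[f_u\Gamma])$. The total variation distance is therefore at most
$$
\frac12\int_0^1\mathbb E|\partial_uf_u|\,du\le\int_0^1\mathbb E[f_u|\Gamma|]\,du\le A\|\Gamma\|_2.
$$
By Lemma 3.2, each $j\notin C$ with $x_j\ne x_j'$ contributes at most $2\theta\sqrt m$ to $\|\Gamma\|_2$. The other $j$ contribute nothing. ∎

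We also need the standard error bound for importance resampling.

**Lemma A.1.** *Let $f>0$ be a density relative to $\nu$. Draw $Y_1,\dots,Y_J$ independently from $\nu$, and output $Y_j$ with probability proportional to $f(Y_j)$. The output law is within total variation distance $\|f\|_2/\sqrt J$ of $f\nu$.*

*Proof.* Fix an event $E$. Let $V=\frac1J\sum_jf(Y_j)$ and $H=\sum_jf(Y_j)\mathbf 1_E(Y_j)/(JV)\in[0,1]$. The output lies in $E$ with probability $\mathbb EH$, while $(f\nu)(E)=\mathbb E[HV]$. The difference is at most $\mathbb E|V-1|\le\|f\|_2/\sqrt J$. ∎

**Proof of Theorem 3.1.**

*(a)* Since $\Lambda\le1/5$, we have $A\le e^{0.56}<2$ and $2A\Lambda<3/4$. First consider the ideal chain, which resamples the chosen component exactly from $f_{C,x}\nu_C$. It has stationary law $\tilde\mu_P$.

Let $k\le n$ be the number of components. Let $\mathrm{dist}(x,x')$ be the total size of the components on which $x$ and $x'$ differ. Couple two copies of the chain by choosing the same component and using a maximal coupling for its update. By Lemma 3.4, the expected distance after one step is at most
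$$
\left(1-\frac1k+\frac1k\sum_C|C|\cdot2A\theta\sqrt m\right)\mathrm{dist}(x,x')\le\left(1-\frac1{4k}\right)\mathrm{dist}(x,x').
$$
Start one copy from $\tilde\mu_P$. After $T$ steps the copies differ with probability at most $ne^{-T/(4n)}\le\varepsilon/2$.

By Lemma A.1, each step of CoGS is within total variation distance $2/\sqrt J\le\varepsilon/(2T)$ of an ideal step. Hence CoGS is an $\varepsilon$-sampler. Its expected running time is polynomial by (F1). Running it with accuracy $\varepsilon/2$, and stopping it after $2/\varepsilon$ times this polynomial bound, gives a worst-case time bound.

For the likelihood we use the usual telescoping product. With $\theta_j=j\theta/n$,
$$
Z_\theta(P)=|\mathcal L(P)|\prod_{j=0}^{n-1}\mathbb E_{\theta_j}\left[e^{-(\theta/n)\mathrm{inv}(\pi)}\right],
$$
where $\mathbb E_{\theta_j}$ refers to the posterior with decay $\theta_j$. Since $\theta\le1/(5n)$, each integrand lies in $[e^{-1/10},1]$. Polynomially many runs of CoGS therefore estimate all the factors to relative error $O(\varepsilon/n)$ with high probability. Facts (F1) and (F2) complete the FPRAS.

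*(b)* Let $\xi=\theta n^{3/2}$, let $\pi$ be uniform on $\mathcal L(P)$, and put $G=\theta\,\overline{\mathrm{inv}(\pi)}$. The density of $\mu_P$ is $f=e^{-G}/\mathbb Ee^{-G}\le e^{-G}$. Lemma 3.3 gives $\mathbb Ef^2\le e^{4\xi+2\xi^2}$.

Draw $O(e^{4\xi+2\xi^2}/\varepsilon^2)$ uniform linear extensions. Resampling among them gives an $\varepsilon$-sampler by Lemma A.1. By Chebyshev's inequality, the average of their weights $e^{-\theta\,\mathrm{inv}}$ estimates $Z_\theta(P)/|\mathcal L(P)|$ to relative error $\varepsilon/3$ with probability at least $0.9$. Now use (F1) and (F2).

*(c)* By (F1) and (F2), it suffices to estimate $\log(Z_\theta(P)/|\mathcal L(P)|)$. We use $-\theta\,\mathrm{inv}(\pi)$ for a single uniform linear extension $\pi$.

If $\theta n\ge1$, both the target and the estimate lie in $[-\mathcal I,0]$. Otherwise $\mathcal I=\xi^2$, and their difference is $\log\mathbb Ee^{-G}+G$. The first term lies in $[0,2\xi+\xi^2/2]$. By Lemma 3.3 and Markov's inequality, $|G|\le2\xi+\xi^2/2+3$ with probability at least $0.9$. ∎

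### A.2 Details from Section 4

**Proof of Lemma 4.2.** Call a pair of items *inverted* if $\pi$ and $\sigma$ order it differently. Each unit contains six inverted pairs.

For distinct units $a,b$, let $c(a,b)$ count the inverted pairs among the $16$ pairs $(a_\ell,b_{\ell'})$. Let $e(a,b)$ count the indices $\ell$ for which $\tau_\ell$ and $\pi^\circ$ disagree on $\{a,b\}$. We claim that
$$
c(a,b)\ge6+e(a,b),\quad\text{with equality if $a$ and $b$ do not overlap.}\tag{2}
$$

For $\ell>\ell'$, at least one of $(a_\ell,b_{\ell'})$ and $(b_\ell,a_{\ell'})$ is inverted. Otherwise $\pi$ would contain the cycle
$$
b_{\ell'}\succ a_\ell\succ a_{\ell'}\succ b_\ell\succ b_{\ell'}.
$$
This accounts for six inverted pairs.

Now assume without loss of generality that $a_1\succ_\pi b_1$, and consider a layer $\ell$. If $a_\ell\succ_\pi b_\ell$, this pair is inverted exactly when $\tau_\ell$ disagrees with $\pi^\circ$. If instead $b_\ell\succ_\pi a_\ell$, then $b_\ell\succ a_\ell\succ a_1\succ b_1$ in $\pi$. Both $(a_\ell,b_1)$ and $(b_\ell,a_1)$ are then inverted, which gives one extra inverted pair for this layer. This proves the inequality in (2).

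If the units do not overlap, exactly one pair is inverted for each $\ell>\ell'$, and every layer follows $\pi^\circ$. Equality follows. In all cases $c(a,b)\le16$, so the excess in (2) is at most $10$.

Call a pair of units *active* if they have the same period and different candidates. There are $W$ active pairs for each pair of candidates. By the definition of $\rho_\pi$, the sum of $e(a,b)$ over all active pairs is $W\,S(\pi)$. On every other pair, two of the $\tau_\ell$ point each way, so $e(a,b)=2$. Summing (2) over all pairs proves the lemma. ∎

**Proof of Lemma 4.3.**

*Choice of parameters.* Let $\omega=\min\{1,\theta n\}$, so that $\mathcal I=\theta n^2\omega$. We distinguish two cases.

- *Long chains*, $m\ge K^{36}$. Choose an integer $R\in[K^{17}/\omega,\,2K^{17}/\omega]$, and set $t=\lfloor m/(4KR)\rfloor$. Since $m\omega^2=\min\{m,\Lambda^2\}\ge K^{36}$, we have $m\ge4KR^2$, and hence $t\ge R$.
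- *Short chains*, $m<K^{36}$. Set $R=t=1$. In this case $\theta n=\Lambda/\sqrt m\ge K^3$.

In both cases $4Rt\le m$ and $4KRt\le n$. Set $g=\lfloor n/(4KRt)\rfloor$. Then $n/2\le n'\le n$, and
$$
W=\frac{(n')^2}{16K^2R}\ge\frac{n^2}{64K^2R},\qquad \theta W\ge\frac{\mathcal I}{128K^{19}}.\tag{3}
$$
Moreover $\mathcal I\ge\min\{\Lambda^2,\Lambda\}\ge K^{21}$. Thus $\theta W\ge\mathcal I/K^{20}\ge K$.

*Reduction to a trial distribution.* The upper bound in (1) follows from Lemma 4.2 and $S(\pi)\ge\mathrm{OPT}$.

For the lower bound, fix an optimal ranking $\rho^*$ of the candidates. Let $\mathrm{mis}(\pi)$ count the active pairs that $\pi^\circ$ orders against $\rho^*$. Then $W\,S(\pi)\le W\cdot\mathrm{OPT}+4\,\mathrm{mis}(\pi)$.

Let $\mathrm{Unif}$ be the uniform law on $\mathcal L(P)$. For every distribution $Q$ on $\mathcal L(P)$, Jensen's inequality gives
$$
\log\frac{Z_\theta(P)}{|\mathcal L(P)|}\ge-\theta\,\mathbb E_Q\,d(\pi,\sigma)-\mathrm{KL}(Q\,\|\,\mathrm{Unif}).
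$$
By Lemma 4.2, it is enough to find $Q$ with
$$
\mathbb E_Q[4\,\mathrm{mis}+10\,\mathrm{ov}]\le W/8\qquad\text{and}\qquad\mathrm{KL}(Q\,\|\,\mathrm{Unif})\le\theta W/8.\tag{4}
$$

We construct $Q$ as follows. Each chain independently draws $M=4Rt$ points in $[0,1]$ and assigns them, in increasing order, to its items. All items are then ranked by their points. Independent uniform points would produce $\mathrm{Unif}$. By data processing, it therefore suffices to bound the divergence of the points from independent uniform points.

*Short chains.* Split $[0,1]$ into $K^3$ equal intervals. Give each candidate $K^2$ consecutive intervals, in the order $\rho^*$. Each chain picks one of its candidate's intervals uniformly, and draws its four points uniformly inside it.

Then $\mathrm{mis}=0$. Two units can overlap only if their chains pick the same interval, so
$$
\mathbb E\,\mathrm{ov}\le K\binom g2K^{-2}\le \frac{W}{2K}.
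$$
The four points of a chain have joint density at most $K^{12}$, so the divergence is at most $3n\log K$. On the other hand, (3) and $\theta n\ge K^3$ give $\theta W\ge nK/64$. Hence (4) holds for large $K$.

*Long chains.* Put $\gamma=\omega K^{-11}$ and $\psi(y)=\min\{y,1-y\}$. For each candidate $u$, define
$$
T_u(y)=y+\gamma\rho^*(u)\psi(y).
$$
This is an increasing bijection of $[0,1]$ with slopes in $[1/2,3/2]$. A chain of candidate $u$ draws $M$ independent uniform numbers and applies $T_u$ to each.

One such point has divergence $-\frac12\log(1-\gamma^2\rho^*(u)^2)\le\gamma^2K^2$ from the uniform law. Using $\omega\le\theta n$ and (3), the total divergence is at most
$$
n\gamma^2K^2=\frac{n\omega^2}{K^{20}}\le\frac{\mathcal I}{K^{20}}\le\frac{128}K\,\theta W.
$$

Next we bound the overlaps. If two units overlap, they belong to different chains, and the first item of one lies between the first and last items of the other. A given item lies inside at most one unit of each chain. Hence, for every $\pi$,
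$$
\mathrm{ov}(\pi)\le U\cdot Kg=K^2W/t\le W/K^{15}.
$$

It remains to bound $\mathrm{mis}$. Consider an active pair $a,b$, with candidates $u,v$ satisfying $\rho^*(u)<\rho^*(v)$. Let $y,y'$ be the uniform numbers underlying $a_1$ and $b_1$. Then
$$
T_v(y')-T_u(y)\ge\gamma\psi(y')-2|y-y'|.
$$
So the pair can be misordered only if
$$
\psi(y')\le K^{-3}\qquad\text{or}\qquad|y-y'|\ge\gamma K^{-3}/2.
$$

For the first event, a chain has on average $2MK^{-3}$ underlying numbers with $\psi\le K^{-3}$, and it has $M/4$ units. Each unit of $v$ forms the same number of active pairs with $u$. Thus the probability of the first event, averaged over active pairs, is at most $8K^{-3}$.

For the second event, $y$ and $y'$ are order statistics from samples of size $M$, and their indices differ by at most $4t$. Each has standard deviation at most $1/(2\sqrt M)$. Since $t\ge R$,
$$
\mathbb E|y-y'|\le\frac{4t}M+\frac1{\sqrt M}\le\frac2R.
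$$
As $\gamma R\ge K^6$, Markov's inequality bounds the probability of the second event by $4K^{-3}$.

Altogether, $\mathbb E\,\mathrm{mis}\le12K^{-3}W\binom K2\le6W/K$. Hence (4) holds for large $K$. ∎

**Proof of Theorem 4.1.** Take an instance of (F6). We may assume that $K$ is large, since bounded instances can be solved directly. Let $n=K^{\lceil21/\delta^2\rceil}$. Then $\min\{n,\Lambda\}\ge n^\delta\ge K^{21}$, so Lemma 4.3 applies.

To obtain exactly $n$ items, append $n-n'$ uncompared items to the bottom of the center. By (F2), this leaves the likelihood unchanged. It also leaves unchanged the posterior law of the relative order of the original items. We may therefore work with the instance on $n'$ items.

*(a)* By Lemma 4.2 and the lower bound in (1),
$$
\mu_P\bigl(S(\pi)\ge\mathrm{OPT}+\tfrac12\bigr)\le\frac{|\mathcal L(P)|\,e^{-\theta(D+W\cdot\mathrm{OPT}+W/2)}}{Z_\theta(P)}\le e^{-\theta W/4}\le e^{-K/4}.
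$$
A $0.99$-sampler thus returns $\pi$ with $S(\pi)<\mathrm{OPT}+1/2$ with probability at least $0.005$.

For such $\pi$, the variable $\mathrm{sc}(\rho_\pi)-\mathrm{OPT}$ is a nonnegative integer with mean below $1/2$. It is therefore zero with probability at least $1/2$. Repeating a constant number of times and keeping the best ranking computes $\mathrm{OPT}$ with probability at least $3/4$.

*(b)* The number $|\mathcal L(P)|$ is a multinomial coefficient, and $Z_\theta(\emptyset)$ is given by (F2). An estimate of $\log\mathrm{lik}(P)$ therefore gives an estimate of
$$
Y=-\frac1{\theta W}\log\frac{Z_\theta(P)}{|\mathcal L(P)|}-\frac DW.
$$
By (1), $Y\in[\mathrm{OPT},\mathrm{OPT}+1/4]$. Since $\mathcal I\ge\Lambda\ge n^\delta$, we have $\mathcal I^\delta\ge K^{21}$. The error in $Y$ is then at most
$$
\frac{\mathcal I^{1-\delta}}{\theta W}\le \frac{K^{20}}{\mathcal I^{\delta}}\le\frac1K.
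$$
Rounding to the nearest integer recovers $\mathrm{OPT}$.

In either case $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$.

Finally, the randomized ETH states that 3-SAT on $N$ variables has no randomized $2^{o(N)}$-time algorithm. By (F6), it implies that for some constant $\alpha>0$, no randomized algorithm computes $\mathrm{OPT}$ in time $\exp(O(K^\alpha))$. Set $C=21/\alpha$, and run the same reduction with $n=3^{\lceil K^\alpha\rceil}$. If $\Lambda\ge(\log n)^C$, then $\min\{n,\Lambda\}\ge K^{21}$ for large $K$. The argument for (a) is unchanged. An FPRAS gives additive error at most $1$ in the log-likelihood, and hence error at most $1/K$ in $Y$. Either algorithm would compute $\mathrm{OPT}$ in time $\mathrm{poly}(n)=\exp(O(K^\alpha))$, a contradiction. ∎

### A.3 Details from Section 5

**Proof of Lemma 5.2.** Let $x\sim p_\lambda$ and $L=\log(n/\eta)$. Put $a_i(s)=-\log h_i(s)$ and $\zeta_i(s)=\theta r_i(s)-a_i(s)$, so that $h_i=\lambda_ie^{\zeta_i}$. Both $\theta r_i$ and $a_i$ lie in $[0,\beta]$, so $|\zeta_i|\le\beta$.

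*The two families of rates are close.* Fix $i$. The count $r_i$ is a pure death process started at $i-1$. In state $r$ it jumps at rate
$$
\sum_{j=0}^{r-1}e^{-\theta j}=\frac\kappa\theta\left(1-e^{-\theta r}\right).
$$
Let $H(s)$ be this rate integrated up to time $s$. The values of $H$ at the jump times are the partial sums $E_1,\dots,E_{i-1}$ of independent standard exponential variables. Therefore $N(s)=\theta\,[H(s)-(i-1-r_i(s))]$ satisfies
$$
N^*:=\sup_s|N(s)|\le\theta\Bigl(1+\max_j|E_j-j|\Bigr).
$$

Direct differentiation gives $a_i'=-\kappa(1-e^{-a_i})$, with $a_i(0)=\theta(i-1)$. Consequently
$$
\zeta_i(s)=N(s)+V(s),\qquad V(s)=-\kappa\int_0^s\left(e^{-a_i(u)}-e^{-\theta r_i(u)}\right)du.
$$
The function $V$ is continuous and starts at $0$, and its derivative has the sign opposite to $\zeta_i$. So $V$ decreases whenever $V>N^*$, and increases whenever $V<-N^*$. It follows that $|V|\le N^*$ and $|\zeta_i|\le2N^*$.

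Let $\zeta^*=\sup_{i,s}|\zeta_i(s)|$. Bernstein's inequality and a union bound over $i$ and $j$ show that, with probability at least $1-\eta$,
$$
\zeta^*\le\min\left\{\beta,\ O\bigl(\theta(\sqrt{nL}+L)\bigr)\right\}.
$$

The total integrated rate $\Sigma=\sum_i\int_0^{x_i}\lambda_i(s)\,ds$ is a sum of $n$ independent standard exponential variables. Hence $\Sigma\le X$ with probability at least $1-\eta$, for a suitable $X=O(n+L)$. The total rate is at least $1$ while any item remains, so $\max_ix_i\le\Sigma$.

Suppose both events hold. Treating $L\le n$ and $L>n$ separately, we get $(\zeta^*)^2\Sigma=O(\beta^2L)$.

*The likelihood ratio.* Let $p'$ be the density of the removal process with rates $\lambda_i^2/h_i$. The formula for these densities gives
$$
\frac{p_\lambda(x)}{p_h(x)}=\frac{p'(x)}{p_\lambda(x)}\exp\left(\sum_i\int_0^{x_i}\lambda_i\left(e^{\zeta_i}+e^{-\zeta_i}-2\right)ds\right).
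$$
By Markov's inequality, $p'/p_\lambda\le1/\eta$ with probability at least $1-\eta$. Also $e^\zeta+e^{-\zeta}-2\le e^\beta\zeta^2$ for $|\zeta|\le\beta$. On the two preceding events, the exponent is therefore at most $e^\beta(\zeta^*)^2\Sigma=O_\beta(L)$. The lemma follows with $B=\eta^{-1}e^{O_\beta(L)}$. ∎

**Proof of Theorem 5.1.** Fix the internal randomness of the design; we average over it at the end. The design is then a decision tree. The rankings that reach a leaf with evidence $P$ are exactly those in $\mathcal L(P)$. Hence, up to null sets, the cones
$$
\mathcal C_P=\{x\in(0,\infty)^n:\pi_x\in\mathcal L(P)\}
$$
partition the positive orthant. We write $p_\lambda(\cdot)$ and $p_h(\cdot)$ also for the probabilities of sets. The evidence equals $P$ with probability $p_\lambda(\mathcal C_P)$, and $\mu_P$ is the law of $\pi_x$ under $p_\lambda$ conditioned on $\mathcal C_P$.

First suppose that the proposals in LogRej are exact. An accepted point has the law $p_\lambda$ conditioned on $\mathcal C_P\cap\mathcal G$. Each trial accepts with probability at least
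$$
\frac{p_\lambda(\mathcal C_P\cap\mathcal G)}{B\,p_h(\mathcal C_P)}.
$$

Call a leaf *bad* if $p_\lambda(\mathcal C_P\cap\mathcal G)<\eta\,p_h(\mathcal C_P)$. Since the cones are disjoint,
$$
\sum_{P\text{ bad}}p_\lambda(\mathcal C_P\cap\mathcal G)\le\eta.
$$
At any other leaf, all trials fail with probability at most $\eta$. Splitting $\mu_P$ according to whether $x\in\mathcal G$, we obtain
$$
\mathbb E_P\,d_{\mathrm{TV}}(\hat\mu_P,\mu_P)\le p_\lambda(\mathcal G^c)+\sum_{P\text{ bad}}p_\lambda(\mathcal C_P\cap\mathcal G)+\eta\le5\eta.
$$

It remains to generate the proposals. The polytope $X\cdot\mathcal O(P)$ has diameter at most $X\sqrt n$. It contains a ball of radius $\Omega(X/n)$, centered at the point whose coordinates are equally spaced along any linear extension. Each partial derivative of $\log p_h$ equals $\kappa(1-h_i)-h_i$, which is at most $1+\beta$ in absolute value.

By (F7), we can draw each proposal in polynomial time, with total variation error $\eta$ divided by the number of trials. The total error is then at most $6\eta=\varepsilon$. The number of trials is $(n/\varepsilon)^{O_\beta(1)}$, so the running time is polynomial. ∎
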